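# On the Best $L_2$ Gaussian Approximation of Weighted Bootstrap Processes for Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest mean squared $L_2$ error with which the weighted bootstrap empirical process can be coupled, unconditionally, with a Brownian bridge. The observations have $d$ independent continuous coordinates. For light-tailed weights with enough mass near their mean, such as normal or exponential weights, this error has exact order $n^{-1}(\log n)^{2d-3}$ when $d\ge3$. When $d=2$, the order is $n^{-1}\log n$ if such weights are symmetric, and $n^{-1}(\log n)^2$ if their skewness is nonzero. For $d\ge3$ we also find the best leading constant over all normalized weights independent of the data. It is attained by an explicit bounded law, and it is not attained by normal, exponential or Efron's weights.

**Keywords** Bootstrap, Brownian bridge, Coupling, Entropy, Wasserstein distance.

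## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. random vectors in $\mathbb R^d$ with distribution function $F$. Given i.i.d. weights $\epsilon_1,\dots,\epsilon_n$ of variance 1, independent of the data, the weighted bootstrap process is

$$\beta_n(x)=n^{-1/2}\sum_{i=1}^n(\epsilon_i-\bar\epsilon)\,I\{X_i\le x\}.$$

Its weak limit is the Brownian bridge $B$, the centered Gaussian process with covariance $F(x\wedge y)-F(x)F(y)$. For $d=1$, Horváth et al. (2000) coupled $\beta_n$ with $B$ at the uniform rate $n^{-1/2}\log n$. Liu and Mojirsheibani (2015) derived from this coupling their unconditional limit theorems for bootstrapped $L_p$ norms of kernel density estimators. For $d>1$, relying on Burke (2010), they anticipated uniform rates $n^{-\delta(d)}(\log n)^c$ with $\delta(d)<1/2$, and left the exponents undetermined. Their simulations also suggest that the choice of weights matters.

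This raises two questions: how close to Gaussian is the multivariate process, and which weights bring it closest? We study them in the $L_2(F)$ norm when $F$ is a product distribution. For a random element $\zeta$ of $L_2(F)$, put

$$W^2(\zeta)=\inf E\int(\zeta(x)-B(x))^2\,dF(x),$$

where the infimum is over all joint constructions of $\zeta$ and $B$. For $d\ge3$, and for the weights specified below, the exact exponents for $W(\beta_n)$ are $\delta(d)=1/2$ and $c=d-3/2$. Our main result, given in Theorems 2 and 3, identifies the smallest possible leading constant for $d\ge3$ and a weight distribution that attains it.

## 2 Main results

Most earlier work concerns the ordinary uniform empirical process in the supremum norm. Komlós et al. (1975) obtained the rate $n^{-1/2}\log n$ for $d=1$, and Tusnády (1977) obtained $n^{-1/2}(\log n)^2$ for $d=2$. In higher dimensions, Massart (1989) and Rio (1996) proved rates $n^{-1/(2d)}$ and $n^{-5/12}$, up to logarithms. Beck (1985) gave the lower bound $n^{-1/2}(\log n)^{(d-1)/2}$.

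Cattaneo et al. (2026) give recent bootstrap couplings and a survey. Quadratic couplings of high-dimensional sums are studied by Eldan et al. (2020) and Ruan (2026). The preprint arXiv:2612.19842 studies obstructions to Gaussian couplings of empirical processes. For the related problem of quantizing the Brownian sheet, see Luschgy and Pagès (2004) and Bilyk et al. (2026).

We use the following conditions, where $w_i=\epsilon_i-E\epsilon_1$.

**Condition ($\mathcal F$)** $d\ge2$ and $F(x)=F_1(x_1)\cdots F_d(x_d)$, with each $F_j$ continuous.

**Condition ($\mathcal M$)** $Ee^{t\epsilon_1}<\infty$ for all $t$ near zero.

**Condition ($\mathcal S$)** For some $c>0$, $E[w_1^2I\{|w_1|\le x\}]\ge cx^4$ for $0<x\le1$.

Condition ($\mathcal S$) holds whenever $\epsilon_1$ has a density that is bounded away from zero near its mean.

**Theorem 1** *Assume ($\mathcal F$), ($\mathcal M$) and ($\mathcal S$).*

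*(i) If $d\ge3$, or if $d=2$ and $w_1$ is symmetric, then $W^2(\beta_n)\asymp n^{-1}(\log n)^{2d-3}$.*

*(ii) If $d=2$ and $Ew_1^3\ne0$, then $W^2(\beta_n)\asymp n^{-1}(\log n)^2$.*

To describe the best constant, let $\mu$ be the uniform probability on the simplex $\mathbb S=\{u\in[0,1]^d:\sum u_j=1\}$. Write $u^*=\max_ju_j$ and

$$V(z)=\mu\{u^*\le z\}=\sum_{j=0}^d(-1)^j\binom dj(1-jz)_+^{d-1},\qquad 1/d\le z\le1.$$

Let $z_*$ maximize $V(z)/(z-1/d)$, and define

$$g(z)=\frac{V'(z\vee z_*)}d,\qquad J_d=d\int_{1/d}^1g^2(z)\,dz.$$

For $d=2$ this gives $g\equiv1$ and $J_2=1$. Finally, put

$$\kappa=\int_0^1\Big(\frac{t}{1-t^2}\Big)^{1/2}dt=\frac{(2\pi)^{3/2}}{\Gamma(1/4)^2},\qquad C_d=\frac{2\kappa^2J_d}{\pi^{2d}\,((d-1)!)^2}.\tag{1}$$

**Theorem 2** *Assume ($\mathcal F$). Let $(w_{n1},\dots,w_{nn})$ be any random vector, independent of the data, with $n^{-1}\sum_iEw_{ni}^2\to1$. Put $\zeta_n(x)=n^{-1/2}\sum_iw_{ni}(I\{X_i\le x\}-F(x))$. Then*

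$$\liminf_{n\to\infty}\frac{nW^2(\zeta_n)}{(\log n)^{2d-3}}\ge C_d.$$

*The inequality is strict if, for some $c>0$ and all small $x>0$,*

$$\liminf_{n\to\infty}n^{-1}\sum_iP\{|w_{ni}|\le x\}\ge cx.\tag{2}$$

Theorem 2 covers $\beta_n$, Efron's bootstrap and the ordinary empirical process.

We now construct optimal weights. For $x>0$, let $\rho(x)\in(0,1)$ solve $(1-\rho^2)/\rho=x^2$, and put

$$q(x)=\frac{1-\rho^2(x)}{\rho^2(x)}=\frac{x^2\big(x^2+\sqrt{x^4+4}\big)}2,\qquad\Lambda(v)=\frac12\int_0^\infty\log\Big(1+\frac v{q(x)}\Big)dx.$$

The inverse of $\rho$ is $t\mapsto((1-t^2)/t)^{1/2}$, so Fubini's theorem gives

$$\Lambda(1)=-\frac12\int_0^\infty\log(1-\rho^2(x))\,dx=\kappa,\qquad\int_0^\infty\frac{1-\rho(x)}{x^2}\,dx=\kappa.\tag{3}$$

Let $\Theta$ have distribution function $\Lambda/\kappa$ on $(0,1)$. With an independent fair sign, define

$$\epsilon^*=\pm\big(\kappa/\Lambda'(\Theta)\big)^{1/2}.\tag{4}$$

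This variable is bounded, has mean 0 and variance 1, and does not depend on $d$.

**Theorem 3** *Assume ($\mathcal F$) with $d\ge3$, and let the weights be distributed as $\epsilon^*$. Then*

$$\lim_{n\to\infty}\frac{nW^2(\beta_n)}{(\log n)^{2d-3}}=C_d.$$

## 3 Examples

For $d=3$ we have $V(z)=1-3(1-z)^2$ on $[1/2,1]$, $z_*=2/3$ and $J_3=16/27$. Hence

$$C_3=\frac{64}{27\pi^3\Gamma(1/4)^4}.$$

Since $\Lambda'(1)=\int_0^1(t(1-t^2))^{1/2}dt=2\kappa/5$, the support of $\epsilon^*$ is $[-\sqrt{5/2},\sqrt{5/2}]$.

Next, consider under ($\mathcal F$) the three schemes compared by Liu and Mojirsheibani (2015). Both $N(0,1)$ and $\mathrm{Exp}(1)$ weights satisfy ($\mathcal M$), ($\mathcal S$) and (2). For $d=2$, the order of $W^2(\beta_n)$ is $n^{-1}\log n$ for the former and $n^{-1}(\log n)^2$ for the latter. For $d\ge3$, both attain the optimal order, but neither attains $C_d$.

In Efron's scheme, a fraction tending to $e^{-1}$ of the centered weights vanish. Inequality (16) below then shows that the lower limit in Theorem 2 is at least $(1+e^{-1})C_d$.

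## 4 Proofs

After transforming each coordinate, we may take the $X_i$ uniform on $[0,1]^d$. We write $\|\cdot\|$ for the norm of $L_2([0,1]^d)$ and $\|\cdot\|_2$ for that of $L_2(P)$. For a nonnegative vector $a$, $|a|$ is the sum of its entries. Positive constants $c,C$ do not depend on $n$. Put

$$L=\log n,\qquad M_n=(d-1)!\,n/L^{d-2}.$$

For $k\in\mathbb N_0^d$, let $\langle k\rangle=\prod_j(k_j\vee1)$ and $\nu(k)=(\lfloor\log_2(k_j\vee1)\rfloor)_j$. A *block* is the set of all $k$ with a given $\nu$. The *size* of $k$ is $x_k=\langle k\rangle/M_n$. Its *shape* is $u_k=\nu/|\nu|\in\mathbb S$, with any fixed choice when $\nu=0$. We often use the elementary bound

$$\#\{k:\langle k\rangle\le T\}\le CT(\log eT)^{d-1},\qquad T\ge1.\tag{5}$$

**Lemma 1** *Let $E\subset\mathbb S$ have $\mu$-null boundary. Let $h$ be continuous on $\mathbb S\times(0,\infty)$, with $|h(u,x)|\le C(x^{-1/2}\wedge x^{-2})$. Then*

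$$\frac1{nL}\sum_{k:u_k\in E}h(u_k,x_k)\to\int_E\int_0^\infty h(u,x)\,dx\,d\mu(u).$$

*The terms with $\min_jk_j<L$ are negligible. For $d\ge3$, so are those with $\max_jk_j\ge n$.*

*Proof.* By (5), we may assume that $h$ has compact support. Then only $O(n\log L)$ terms have $\min k_j<L$, and for $d\ge3$ eventually none has $\max k_j\ge n$. By uniform continuity, the remaining sum may be replaced by an integral over $y\in[L,\infty)^d$. The substitution $u_j=L^{-1}\log y_j$ for $j<d$, and $x=y_1\cdots y_d/M_n$, gives $dy=M_nL^{d-1}du\,dx=nL\,d\mu\,dx$. $\square$

### Proof of Theorem 1

Let $\varphi_0=1$ and $\varphi_l(x)=\sqrt2\cos\pi lx$. Put $\varphi_k(x)=\prod_j\varphi_{k_j}(x_j)$ and $e_k(t)=\int_{[0,t]}\varphi_k$. Then

$$I\{x\le t\}-F(t)=\sum_{k\ne0}\varphi_k(x)e_k(t),\qquad B=\sum_{k\ne0}G_ke_k,$$

with independent standard normal $G_k$. The $e_k$ whose indices have the same zero coordinates are orthogonal. Hence

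$$\Big\|\sum y_ke_k\Big\|^2\le C\sum y_k^2/\langle k\rangle^2.\tag{6}$$

Also, $\|e_k\|^2=\pi^{-2d}\langle k\rangle^{-2}$ if all $k_j\ge1$.

In the upper bounds, vectors are indexed by the $k\ne0$ with $\max_jk_j<2^{\lceil\log_2n\rceil}$. The omitted terms have mean squared norm $O(1/n)$. The vector $\varphi(X_i)=(\varphi_k(X_i))_k$ is centered and has identity covariance.

Let $Z$ denote a standard normal vector independent of everything else. Let $D(Y)$ be the relative entropy of $Y$ with respect to the normal law with the same mean and covariance. It is the difference of the two differential entropies. Thus, if $Y$ has covariance $vI$ and $q_k>0$,

$$D\big((Y_k+\sqrt{q_k}Z_k)_k\big)\le\frac12\sum_k\log(1+v/q_k).\tag{7}$$

Write $D_M(Y)=D((Y_k+\langle k\rangle Z_k/M)_k)$. For identity covariance, (5) and (7) give

$$D_M(Y)\le CM(\log eM)^{d-1},\qquad M\ge1.\tag{8}$$

The next lemma uses a martingale coupling of the kind employed by Eldan et al. (2020).

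**Lemma 2** *If $Y$ is centered, with identity covariance and finite moments of all orders, then*

$$W^2\Big(\sum Y_ke_k\Big)\le\frac Cn+C\int_1^\infty D_M(Y)M^{-3}\,dM.$$

*Proof.* The vector $\tilde Y=(Y_k/\langle k\rangle)_k$ has covariance $\Sigma\le I$. Observe $s\tilde Y+B'_s$, $s\ge0$, where $B'$ is an independent Brownian motion. Let $R_s$ be the conditional covariance of $\tilde Y$ at time $s$. The filtering equation (Liptser and Shiryaev, 2001, Chapter 8) gives $\tilde Y=\int_0^\infty R_s\,dB''_s$, where $B''$ is the innovation Brownian motion.

Put $\Gamma_s=(\Sigma^{-1}+sI)^{-1}$ and $\tilde G=\int_0^\infty\Gamma_s\,dB''_s$. Since $\int\Gamma_s^2\,ds=\Sigma$, the vector $\tilde G$ is $N(0,\Sigma)$, and

$$\sum_kE(\tilde Y_k-\tilde G_k)^2=2\int_0^\infty\operatorname{tr}\{\Gamma_s(\Gamma_s-ER_s)\}\,ds.$$

Here $\Gamma_s\ge ER_s$, because $\Gamma_s$ is the error covariance of the best linear estimator. Also, $\Gamma_s\le(1\wedge s^{-1})I$.

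Guo et al. (2005) show that the mutual information $I(\tilde Y;\sqrt s\tilde Y+Z)$ has derivative $\frac12\operatorname{tr}ER_s$. Therefore

$$\psi(s):=D_{\sqrt s}(Y)=\tfrac12\log\det(I+s\Sigma)-I(\tilde Y;\sqrt s\tilde Y+Z)$$

satisfies $\psi(0)=0$ and $\psi'=\frac12\operatorname{tr}(\Gamma_s-ER_s)$. The coupling error is thus at most

$$4\int_0^\infty(1\wedge s^{-1})\psi'(s)\,ds=4\int_1^\infty\psi(s)s^{-2}\,ds.$$

Put $s=M^2$ and apply (6). $\square$

For $x,y\in[0,1]^d$ with $x_j\ne y_j$ for all $j$, define $s=s(x,y)$ by $s_j=\lfloor\log_2(1/|x_j-y_j|)\rfloor$. Uniformly in $x$,

$$P\{|s(x,X_1)|=l\}\le C(1+l)^{d-1}2^{-l}.\tag{9}$$

Given $T\ge1$, put $\lambda=\log_2T$ and $t=|s|-\lambda$. Let $\omega=2^{3t/4}$ if $t\le0$, and $\omega=(1+\min(t,\lambda))^{d-1}$ if $t>0$. When $y=X_1$, summation of (9) gives

$$E[\omega^me^{t_+/2}]\le C(\log eT)^{d-1}/T,\qquad m=3,4.\tag{10}$$

**Lemma 3** *Suppose that $A_k=h_\nu(\langle k\rangle)$ on block $\nu$, where $|(z\,d/dz)^ih_\nu(z)|\le C(1\wedge T^2z^{-2})$ for $z\ge1$ and $0\le i\le d$. Then*

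$$\Big|\sum_kA_k\varphi_k(x)\varphi_k(y)\Big|\le C\sum_{\nu:h_\nu\not\equiv0}(1\wedge T^24^{-|\nu|})\,2^{|\nu\wedge s|}\le CT\omega.$$

*Proof.* Summing geometric series bounds the sum of $\varphi_l(x_j)\varphi_l(y_j)$ over any subinterval of the $\nu_j$th dyadic range by $C2^{\nu_j\wedge s_j}$. Summation by parts in each coordinate gives the first inequality.

For the second, group the terms according to $\nu'=\nu\wedge s$. If $|\nu'|=l\le\lambda$, the group contributes at most $C2^l(1+\lambda-l)^d$. If $l>\lambda$, it contributes at most $C2^l4^{\lambda-l}$. Both bounds are at most $CT2^{-3|l-\lambda|/4}$. There are at most $(1+\min(l,|s|-l))^{d-1}$ vectors $\nu'\le s$ with $|\nu'|=l$. Now sum over $l\le|s|$. $\square$

**Conditioning on the weights.** Replacing $\beta_n$ by $\beta_n^0=n^{-1/2}\sum_iw_i(I\{X_i\le\cdot\}-F)$ costs $O(1/n)$ in mean squared norm. Put $\sigma_n^2=1+\sum w_i^2$. Let $\Omega_n$ be the event that

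$$n/2\le\sigma_n^2\le2n,\qquad\sum w_i^6\le Cn,\qquad\sum w_i^2I\{|w_i|\le x\}\ge cnx^4$$

for every $x=2^{-l}\in[n^{-1/4}/2,1]$. By ($\mathcal S$) and Chernoff's inequality, the last requirement fails at $x$ with probability at most $e^{-cnx^2}$. Together with moment bounds, this gives $P(\Omega_n^c)=O(n^{-2})$ for suitable constants.

If $w_1$ is symmetric, condition on the $|w_i|$ and set $m=4$. Otherwise, condition on the $w_i$ and set $m=3$. Relabel so that $|w_1|\le\dots\le|w_n|$, and put

$$b_i=\frac{|w_i|}{\sigma_n},\qquad\xi_i=\frac{w_i}{\sigma_n}\varphi(X_i),\qquad v_j=\sigma_n^{-2}+\sum_{i\le j}b_i^2,\qquad S=\sqrt{v_0}\,Z^0+\sum_{i\le n}\xi_i,$$

where $Z^0$ is another independent standard normal vector. Then $S$ has identity covariance. On $\Omega_n$,

$$v_{j-1}\ge c(|w_j|\wedge1)^4.\tag{11}$$

Indeed, if $|w_j|\le n^{-1/4}$, use $v_0\ge1/(2n)$. Otherwise, use the largest dyadic $x\le1$ that is smaller than $|w_j|$.

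The conditional mean squared distance between $\beta_n^0$ and $\sum S_ke_k$ is at most $C\{n^{-1}+(1-\sigma_n^2/n)^2\}$ on $\Omega_n$. On $\Omega_n^c$ we use an independent coupling. Since $W^2$ is convex under mixtures,

$$W(\beta_n)\le\Big(E\Big[W^2\Big(\sum S_ke_k\Big);\Omega_n\Big]\Big)^{1/2}+Cn^{-1/2},\tag{12}$$

where the inner $W$ refers to the conditional law.

We estimate entropies by adding the observations in increasing order of $|w_i|$. Given $q_k>0$, let

$$Y^j=(\sqrt{q_k}Z_k)_k+\sqrt{v_0}\,Z^0+\sum_{i\le j}\xi_i,$$

so that $D(Y^0)=0$. At step $j$, let $A$ be the diagonal matrix with entries $A_k=(v_{j-1}+q_k)^{-1}$. At this step the differential entropy increases by $I(\xi_j;Y^j)$. Hence

$$D(Y^j)-D(Y^{j-1})\le\tfrac12b_j^2\operatorname{tr}A-I(\xi_j;Y^j).\tag{13}$$

Let $\xi'$ be an independent copy of $\xi_j$. For any $f$ for which the expectations are finite, the Donsker–Varadhan inequality gives

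$$I(\xi_j;Y^j)\ge Ef(\xi_j,Y^j)-E\log E\big[e^{f(\xi',Y^j)}\mid\xi'\big].\tag{14}$$

**Lemma 4** *On $\Omega_n$, for $M\ge1$ and $\ell=\log eM$,*

$$D_M(S)\le CM\ell^{d-1}\{(M/n)^{m-2}+(M/M_n)^2+\ell/n\}.$$

*Proof.* By (8), we may assume that $M\le c_1M_n$, where $c_1$ is a small constant. Take $q_k=\langle k\rangle^2/M^2$ and ignore steps with $b_j=0$. Put

$$\tilde v_j=v_{j-1}+M^{-2},\qquad T=M\tilde v_j^{1/2}\in[1,2M],\qquad\theta_j=b_j^2T/\tilde v_j.$$

Lemma 3 applies to $\tilde v_jA$. By (5) and (11),

$$\operatorname{tr}A^i\le CT\ell^{d-1}\tilde v_j^{-i}\quad(i=1,2),\qquad\theta_j\le C(M/n)(1\vee w_j^2).$$

First consider the steps with $w_j^2>c_1M_n/M$. For these, $\tilde v_j\ge c$. Dropping the information term in (13), their total contribution is at most

$$CM\ell^{d-1}n^{-1}\sum_jw_j^2I\{w_j^2>c_1M_n/M\}\le CM\ell^{d-1}(M/M_n)^2.$$

For the other steps, $\theta_j\le Cc_1L^{2-d}\le1$. Apply (14) with $f(\xi,y)=\xi^\top Ay$, so that $Ef(\xi_j,Y^j)=b_j^2\operatorname{tr}A$. Given $\xi'$, the variables $\tau_i=\xi'^\top A\xi_i$, $i\le j$, are independent and centered, and they are symmetric if $m=4$. Since $\omega\le CL^{d-2}(1+t_+)$, Lemma 3 gives, for small $c_1$,

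$$|\tau_i|\le C(b_i/b_j)\theta_j\omega\le(1+t_+)/2.$$

We use $\log Ee^{\tau_i}\le\frac12E\tau_i^2+E|\tau_i|^me^{|\tau_i|}$. Because $b_j^2\le\tilde v_j$, we have $\sum_{i\le j}(b_i/b_j)^m\le2\tilde v_j/b_j^2=2T/\theta_j$. By (10), the remainders therefore sum to at most $C\theta_j^{m-1}\ell^{d-1}$. The quadratic terms, including the Gaussian part, have mean $\frac12b_j^2\operatorname{tr}A+\frac12b_j^4\operatorname{tr}A^2$. Consequently,

$$D(Y^j)-D(Y^{j-1})\le C\ell^{d-1}\big(\theta_j^{m-1}+\theta_jb_j^2/\tilde v_j\big).$$

On $\Omega_n$, $\sum_j\theta_j^{m-1}\le Cn(M/n)^{m-1}$. Moreover, $\sum_j\theta_jb_j^2/\tilde v_j\le CM\ell/n$. For $|w_j|\le1$ this follows from $b_j^2/\tilde v_j\le2\log(\tilde v_{j+1}/\tilde v_j)$. For $|w_j|>1$ it follows from $\tilde v_j\ge c$ and $\sum w_j^4\le Cn$. $\square$

**Proof of the Theorem.** In Lemma 2, use Lemma 4 for $M\le M_n$ and (8) for $M>M_n$. With (12), this gives $nW^2(\beta_n)\le CL^{2d-3}$ if $m=4$, and $nW^2(\beta_n)\le C(L^d+L^{2d-3})$ if $m=3$. These are the required upper bounds. The lower bound in (i) follows from Theorem 2, proved below.

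For the lower bound in (ii), we use Haar coefficients, as in Roth (1954). Let $h_R$ be the normalized product Haar function of a dyadic rectangle $R=I_1\times I_2$ with area $|R|$. The corresponding coefficient of $\beta_n^0$ is $|R|S_R$, where

$$S_R=n^{-1/2}\sum_iw_i(\psi_R(X_i)-E\psi_R(X_1)),\qquad\psi_R(x)=|R|^{-1/2}\prod_{j=1}^2\frac{\operatorname{dist}(x_j,\mathbb R\setminus I_j)}{|I_j|}.$$

The coefficient of $B$ is $|R|G_R$, with $G_R$ centered normal of variance at most 1. We have $E\psi_R^i(X_1)=c_i|R|^{1-i/2}$ with $c_i>0$. Thus, for $1/n\le|R|\le c$, we get $ES_R^4\le C$ and $|ES_R^3|\ge c(n|R|)^{-1/2}$. In any coupling,

$$|ES_R^3|=|E(S_R^3-G_R^3)|\le C\|S_R-G_R\|_2.$$

Bessel's inequality now yields $W^2(\beta_n^0)\ge cn^{-1}\sum_{1/n\le|R|\le c}|R|\ge cL^2/n$. $\square$

### Proof of Theorem 2

The following lemma links the lower bound to the construction used for Theorem 3.

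**Lemma 5** *The function $g$ is continuous and nonincreasing, and $\int g(u^*)\,d\mu=J_d$. For every $a\in[0,\infty)^d$ with $|a|\ge1$,*

$$\int_{\{u\le a\}}\frac{d\mu(u)}{g(u^*)}\le|a|-1.$$

*Proof.* The case $d=2$ is immediate, so let $d\ge3$. Then $V'$ is continuous and vanishes at both endpoints. Hence $z_*$ is interior, and $V(z_*)=V'(z_*)(z_*-1/d)$. This gives $\int g\,dV=J_d$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Since $V'/d$ is the density of $u_1$ on the convex set $\{u_1=u^*\}$, it is log-concave. By the mean value theorem, $V'$ takes the value $V'(z_*)$ at a point to the left of $z_*$. It is therefore nonincreasing on $[z_*,1]$.

For the inequality, we may assume that $a\in[0,1]^d$. Let $z_0$ be the smallest $z\ge z_*$ with $|a\wedge z|\ge1$, and put $a'=a\wedge z_0$. The set $\{z_0<u_j=u^*\le a_j\}$ contributes at most $(a_j-z_0)_+$ to the integral. These bounds sum to $|a|-|a'|$.

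It remains to treat $\{u\le a'\}$. If $z_0>z_*$, then $|a'|=1$ and this set is null. If $z_0=z_*$, then $g(u^*)=g(z_*)$ on it. The function $a\mapsto\mu\{u\le a\}$ is symmetric and log-concave, so

$$\mu\{u\le a'\}\le V(|a'|/d)\le g(z_*)(|a'|-1).\qquad\square$$

**Proof of the Theorem.** We apply Shannon's rate-distortion converse at a continuum of resolutions. For its use in quantization, see Luschgy and Pagès (2004).

Fix $x_0\in[0,1/2]$. Pass to a subsequence that realizes the lower limit and along which $n^{-1}\sum P\{|w_{ni}|\le x_0\}\to p$. Put $\alpha=2x_0\sqrt p$. Let $w_i'$ be $w_{ni}I\{|w_{ni}|>x_0\}$, multiplied by a constant chosen so that $\sum Ew_i'^2=n$.

Take any coupling of $\zeta_n$ and $B$, and expand both in the orthonormal basis $\prod_j\sqrt2\sin\pi(k_j+\frac12)t_j$. The coefficients are $\pi^{-d}\prod_j(k_j+\frac12)^{-1}$ times $S_k$ and $G_k$, respectively, where now

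$$S_k=n^{-1/2}\sum_iw_{ni}(\phi_k(X_i)-m_k),\qquad\phi_k(x)=\prod_j\sqrt2\cos\pi(k_j+\tfrac12)x_j,\qquad m_k=\int\phi_k.$$

The $G_k$ have covariances $\delta_{kl}-m_km_l$. With an independent $N(0,1)$ variable $N$, the variables $\tilde G_k=G_k+m_kN$ are independent standard normal.

Fix $K>1$, and retain only the $k$ with $1/K\le x_k\le K$ and $\min k_j\ge L$. All error terms below are uniform over these $k$, and $m_k=o(1)$. Define $S_k'$ like $S_k$, using the weights $w_i'$. Then $\|S_k-S_k'\|_2\le\alpha+o(1)$.

For $z\in[1/d,1]$, divide the cube into $\lceil Ln^z\rceil^d$ equal cells. Let $Q_z$ record how many observations with $w_i'\ne0$ lie in each cell, together with their rounded weights $\lfloor Lw_i'\rfloor$, listed in the order of the cells. Let $n'$ be the number of these observations. Given $n'$, the logarithm of the number of possible count vectors is at most

$$\log\binom{\lceil Ln^z\rceil^d+n'}{n'}\le n'(dz-1)L+O(n\log L).$$

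The list of rounded weights, padded with zeros to length $n$, has total second moment $O(nL^2)$. Its entropy is therefore $O(n\log L)$. Hence, uniformly in $z$, the entropy of $Q_z$ satisfies

$$H(Q_z)\le nL\{(1-p)(dz-1)+o(1)\}.$$

If $u_k^*\le z$, then $\max k_j\le CKn^z$, so $\phi_k$ oscillates by $O(1/L)$ on each cell. In $S_k'$, replace $\phi_k$ by its cell averages and $w_i'$ by $\lfloor Lw_i'\rfloor/L$. The result is a function of $Q_z$. Given the weights, the errors are independent and centered, so its $L_2(P)$ distance from $S_k'$ is $O(1/L)$. Thus, for a suitable $C=C(K)$,

$$\varrho_k:=(ES_k'G_k-C/L)_+\le\|E(\tilde G_k\mid Q_z)\|_2\qquad\text{whenever }u_k^*\le z.$$

Put $\iota_k=-\frac12\log(1-\varrho_k^2)$. The Gaussian maximum entropy inequality and the independence of the $\tilde G_k$ give

$$\sum_{u_k^*\le z}\iota_k\le\sum_{u_k^*\le z}I(\tilde G_k;Q_z)\le H(Q_z).$$

Since $g^2$ is nonincreasing, integration over its level sets yields

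$$\sum_kg^2(u_k^*)\,\iota_k\le nL\{(1-p)J_d+o(1)\}.\tag{15}$$

By the triangle inequality, $E(S_k-G_k)^2\ge(\sqrt{2-2\varrho_k}-\alpha)_+^2-o(1)$. Define

$$\Psi_\alpha(x)=\min_{0\le\varrho<1}\big\{x^{-2}(\sqrt{2-2\varrho}-\alpha)_+^2-\log(1-\varrho^2)\big\}.$$

When $\alpha=0$ the minimizer is $\rho(x)$, so $\int\Psi_0=4\kappa$ by (3). Also, $\Psi_0(x)\le2/x^2$, and $\Psi_0(x)\le C\log(e/x)$ for $x\le1$. For $x>\alpha>0$, apply $(y-\alpha)_+^2\ge(1-\eta)y^2-\alpha^2/\eta$ with $\eta=\alpha/(x\wedge1)$. For $x\le\alpha$, use $\Psi_\alpha\ge0$. The total loss is $O(\alpha\log^2(e/\alpha))$, so

$$\int_0^\infty\Psi_\alpha(x)\,dx\ge4\kappa-C\alpha^{3/4}.$$

With $c_k=\kappa g(u_k^*)$, the definition of $\Psi_\alpha$ gives

$$x_k^{-2}E(S_k-G_k)^2\ge c_k^2\Psi_\alpha(c_kx_k)-2c_k^2\iota_k-o(1),$$

where the first term on the right is 0 if $c_k=0$. Sum over $k$ and divide by $nL$. Apply Lemma 1, Lemma 5 and (15), and let $K\to\infty$. The resulting lower bound is $\kappa J_d\int\Psi_\alpha-2\kappa^2(1-p)J_d$. Since $nL/M_n^2=L^{2d-3}/(n((d-1)!)^2)$, we obtain

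$$\liminf\frac{nW^2(\zeta_n)}{L^{2d-3}}\ge C_d\,(1+p-C\alpha^{3/4}).\tag{16}$$

Taking $x_0=0$ proves the first assertion. Under (2), $p\ge cx_0$, so $\alpha^{3/4}\le Cx_0^{1/8}p$. A small positive $x_0$ then gives the strict inequality. $\square$

### Proof of Theorem 3

The law (4) makes every observation add the same amount of information in (13). This idea is borrowed from power allocation in sparse superposition codes (Joseph and Barron, 2014).

Put $\Upsilon(x)=E[\epsilon^{*2}I\{|\epsilon^*|\le x\}]$. Since $\Lambda'$ is strictly decreasing, (4) gives $\Upsilon(|\epsilon^*|)=\Theta$. Therefore

$$w_j^2\,\Lambda'(\Upsilon(|w_j|))=\kappa.\tag{17}$$

Moreover, $\Lambda'(v)\asymp v^{-1/2}$ on $(0,1]$, so ($\mathcal S$) holds. We may thus use the notation and estimates from the proof of Theorem 1, with $m=4$.

Fix $\eta\in(0,1)$, and define

$$r(u)=\frac{1-\eta}{g(u^*)\vee\eta},\qquad\rho_k=\rho\Big(\frac{\kappa x_k}{r(u_k)}\Big),\qquad q_k=q\Big(\frac{\kappa x_k}{r(u_k)}\Big),\qquad Y_k=\rho_k(S_k+\sqrt{q_k}Z_k).$$

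The vector $Y$ has identity covariance. The differences $S_k-Y_k$ are uncorrelated, with variances $2(1-\rho_k)$. By Lemma 1 and (3),

$$E\Big\|\sum(S_k-Y_k)e_k\Big\|^2=\frac{L^{2d-3}}n\Big\{\frac{C_d}{J_d}\int\frac{d\mu}r+o(1)\Big\}.\tag{18}$$

As $\eta\to0$, $\int d\mu/r\to J_d$. It remains to show that $Y$ can be made Gaussian at negligible cost.

**Lemma 6** *For almost every sequence of absolute weights, $D(Y)=o(nL)$.*

*Proof.* By invariance under scaling, $D(Y)=D(Y^n)$. Fix $\delta\in(0,1)$, and let $j_0$ be the last index with $v_{j_0}\le\delta$. By (7) and Lemma 1,

$$D(Y^{j_0})\le nL\Big\{\frac{\Lambda(\delta)}\kappa\int r\,d\mu+o(1)\Big\}.$$

Since $\Lambda(0+)=0$, it suffices by (13) to prove that, uniformly in $j>j_0$,

$$I(\xi_j;Y^j)\ge\tfrac12b_j^2\operatorname{tr}A-o(L).\tag{19}$$

For these $j$ and large $n$, we have $v_{j-1}\ge\delta/2$ and $b_j^2\le C/n$. Also, $q(x)\ge x^2$ and $|(x\,d/dx)^iq|\le Cq$ for $i\le d$. Hence Lemma 3 applies, with $T=M_n$, to $A$ and to its restriction to any union of blocks. The constants depend only on $d,\eta,\delta$.

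Choose $\gamma>0$ small in terms of these constants, and then $\varepsilon>0$ with $2d\varepsilon<\eta\gamma$. Partition $\mathbb S$ into finitely many cells $E$, with null boundaries and diameter at most $\varepsilon$ in the maximum norm. Let $A_E$ be the restriction of $A$ to $\{k:u_k\in E\}$, and put $I_E=\frac12b_j^2\operatorname{tr}A_E$. For a family $\mathcal H$ of cells, let $A_{\mathcal H}$ and $I_{\mathcal H}$ denote the corresponding sums.

By the Glivenko–Cantelli argument, $\max_j|v_{j-1}-\Upsilon(|w_j|)|\to0$ almost surely. Lemma 1 applies to $(v+q_k)^{-1}$ uniformly in $v\in[\delta/2,1]$, by monotonicity. Together with (17), this gives, uniformly in $j>j_0$,

$$I_E=L\int_Er\,d\mu+o(L).\tag{20}$$

We apply (14) with

$$f(\xi,y)=\sum_E\min(\xi^\top A_Ey,\,2I_E).$$

A similar truncation is used for Gaussian multiplicative chaos (Berestycki, 2017).

*The first term of (14).* The variables $\varphi_k^2(X_1)$ and $\varphi_l^2(X_1)$ are bounded, and they are uncorrelated unless $k$ and $l$ agree in some coordinate. By (5) in dimension $d-1$, the sum of $A_l$ with one coordinate of $l$ fixed is $O(n)$. Since $\operatorname{tr}A=O(nL)$,

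$$E\,\xi_j^\top A_E\xi_j=2I_E,\qquad\operatorname{Var}(\xi_j^\top A_E\xi_j)=O(L).\tag{21}$$

In addition, $E(\xi_j^\top A_EY^{j-1})^2=2I_E=O(L)$. Therefore

$$Ef(\xi_j,Y^j)\ge2\sum_EI_E-O(\sqrt L).\tag{22}$$

*The second term of (14).* Fix $\xi'=\pm b_j\varphi(x)$. For a point $y$, put $a(y)=s(x,y)/\log_2n$. Call $y$ *near* if $|a(y)|>1+\gamma$, and *far* otherwise. For near $y$, let $\mathcal H(y)$ consist of the cells that meet $\{u\le a(y)+\varepsilon\mathbf 1\}$. These cells lie in $\{u\le a(y)+2\varepsilon\mathbf 1\}$. By (20) and Lemma 5,

$$I_{\mathcal H(y)}\le(1-\eta)(|a(y)|-1+2d\varepsilon)L+o(L).$$

It follows from (9) that

$$E[e^{I_{\mathcal H(X_1)}};X_1\text{ near}]\le n^{-1-\eta\gamma+2d\varepsilon+o(1)}=o(1/n).\tag{23}$$

For a family $\mathcal H$, put $\chi_{\mathcal H}(y)=1$ if $y$ is far, and $\chi_{\mathcal H}(y)=e^{I_{\mathcal H(y)}}I\{\mathcal H(y)\subset\mathcal H\}$ if $y$ is near. Then

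$$e^{f(\xi',Y^j)}\le\sum_{\mathcal H}e^{I_{\mathcal H}}\exp(\xi'^\top A_{\mathcal H^c}Y^j)\prod_{i\le j}\chi_{\mathcal H}(X_i).\tag{24}$$

Indeed, when $\mathcal H$ is the union of the $\mathcal H(X_i)$ over the near observations, the product is at least $e^{I_{\mathcal H}}$.

The expectation of each term in (24) factorizes. Put $\tau_i=\xi'^\top A_{\mathcal H^c}\xi_i$. Averaging over the sign of $w_i$, the $i$th factor is $E[\chi_{\mathcal H}(X_i)\cosh\tau_i]$.

If $X_i$ is far, then $1+t_+\le2\gamma L$ for large $n$. Since $d\ge3$ and $\gamma$ is small, Lemma 3 gives

$$|\tau_i|\le CL^{2-d}\omega\le C\gamma^{d-2}(1+t_+)\le(1+t_+)/2.$$

By (10), $E[\tau_i^4e^{|\tau_i|};X_i\text{ far}]\le CL^{5-2d}/n=o(1/n)$.

If $X_i$ is near and $\mathcal H(X_i)\subset\mathcal H$, we use the first bound in Lemma 3. The blocks with $|\nu|\le(1-\varepsilon/2)\log_2n$ contribute $O(L^dn^{-\varepsilon/2})$ to $\tau_i$. Any other block in $\mathcal H^c$ has a coordinate $l$ with $\nu_l/|\nu|>a_l(X_i)+\varepsilon$. Then $\nu_l\ge s_l+(\varepsilon/2)\log_2n$, so $2^{|\nu\wedge s|}\le2^{|\nu|}n^{-\varepsilon/2}$. These blocks contribute $O(Ln^{-\varepsilon/2})$. Thus $\tau_i=o(1)$.

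Combining the two cases with (23), the $i$th factor is at most $1+\frac12E\tau_i^2+o(1/n)$, uniformly in $x$. Including the Gaussian part,

$$\operatorname{Var}(\xi'^\top A_{\mathcal H^c}Y^j\mid\xi')=\xi'^\top A_{\mathcal H^c}\xi'+O(L/n).$$

The number of families $\mathcal H$ does not depend on $n$. Hence (24) gives

$$\log E[e^{f(\xi',Y^j)}\mid\xi']\le\sum_EI_E+\sum_E\big|\tfrac12\xi'^\top A_E\xi'-I_E\big|+O(1).$$

By (21), the mean of the right side is $\sum_EI_E+O(\sqrt L)$. Subtracting this from (22) proves (19). $\square$

**Proof of the Theorem.** By (7) and Lemma 1, $D(Y)\le CnL$ for all values of the weights. Lemma 6 and bounded convergence give $ED(Y)=o(nL)$.

Adding independent Gaussian noise cannot increase $D$, and rescaling coordinates leaves it unchanged. Since $\rho_k\le1$, it follows that $D_M(Y)\le\min\{D_M(S),D(Y)\}$.

Fix $\delta\in(0,1)$ and split the integral in Lemma 2 at $\delta M_n$ and $M_n/\delta$. Use Lemma 4 on the first part, $ED(Y)=o(nL)$ on the second, and (8) on the third. This gives

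$$E\Big[W^2\Big(\sum Y_ke_k\Big);\Omega_n\Big]\le(C\delta+o(1))\,L^{2d-3}/n,$$

with $C$ independent of $\delta$. Combine this with (12), (18) and the triangle inequality. Letting $\delta\to0$ and then $\eta\to0$, we obtain $\limsup nW^2(\beta_n)/L^{2d-3}\le C_d$. Theorem 2 supplies the reverse inequality. $\square$

## Discussion

For product distributions in dimension $d\ge3$, we have found the best mean square Gaussian approximation that any normalized weights independent of the data can achieve, including its constant. The upper bounds carry over to $L_p(F)$ for $p\le2$, and the lower bounds to $2\le p\le\infty$. We have not treated dependent coordinates or upper bounds in the supremum norm.

Condition ($\mathcal S$) lets the observations with small weights provide the smoothing needed for those with larger weights. It excludes lattice weights, for which only the lower bound is proved here. The exact constants for normal and exponential weights are not determined. Nor is the order for $d=2$ when the weights are asymmetric with zero third moment.

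The couplings are unconditional, and their rate depends on this. Given the data, $\beta_n$ lies in a space of dimension at most $n$. If $B$ is independent of the data, the mean squared error is therefore at least the sum of the covariance eigenvalues of $B$ beyond the $n$th. This sum has order $n^{-1}(\log n)^{2d-2}$. Accordingly, the optimality of (4) concerns Gaussian coupling, and we make no claim about the coverage accuracy of bootstrap confidence sets.
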